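# THE CRITICAL GAINS FOR COORDINATEWISE ACCELERATED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Kesten [8] accelerated the one-dimensional Robbins-Monro procedure by passing from the gain $a_k$ to $a_{k+1}$ only when the increments change sign. For nonincreasing gains he obtained convergence under the classical conditions $\sum a_k=\infty$, $\sum a_k^2<\infty$. We determine how far this result extends to $d\ge2$ equations, when each coordinate counts its own changes in sign.

We assume a $d$-dimensional form of Kesten's conditions, with errors having bounded conditional moments of order $p\ge2$. The gains are nonincreasing, $\sum a_k^p<\infty$, and $ka_k$ is eventually nondecreasing. Then the procedure converges in every such problem if and only if
$$\sum_k a_k^{(d+1)/2}=\infty$$
(Theorem 1). For $d=1$ this formula is the first classical condition, and for $d=3$ it is the negation of the second. Thus for $d\ge3$ every square summable sequence of the above kind fails in some problem.

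Failure also occurs, with positive probability from every starting point, when the errors are independent and standard normal. For $a_k=ak^{-\gamma}$ with $2/(d+1)<\gamma<1$, a bounded smooth regression function can send the process to infinity, while the $d$ gains eventually agree to within any prescribed percentage (Theorem 2). For $a_k=a/k$ convergence can fail for a linear, strongly monotone regression function (Theorem 3).

**2. Statement of the theorem.** Let $M:\mathbb R^d\to\mathbb R^d$ be measurable. We place the point to be found at $0$. Let $X_1$ be fixed, let $\{\mathcal F_n\}$ be increasing $\sigma$-fields, and let the error $Y_n$ be $\mathcal F_{n+1}$-measurable. For $i=1,\dots,d$ put
$$Z_n=M(X_n)+Y_n,\qquad X^i_{n+1}=X^i_n-b^i_nZ^i_n,\qquad b^i_n=a_{t_i(n)},\tag{1}$$
where the counters are given by
$$t_i(1)=1,\quad t_i(2)=2,\quad t_i(n+1)=t_i(n)+1\{Z^i_nZ^i_{n-1}\le0\}\quad(n\ge2).\tag{2}$$
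For $d=1$ this is the procedure of [8]. Our conditions are the following, with $p\ge2$ and positive constants $K,\sigma,\zeta,\xi$:
$$\rho(\delta)=\inf_{|x|\ge\delta}\langle M(x),x\rangle/|x|>0\quad\text{for every }\delta>0,\tag{3}$$
$$|M(x)|^2\le K(1+\langle M(x),x\rangle),\tag{4}$$
$$E(Y_n\mid\mathcal F_n)=0,\qquad E(|Y_n|^p\mid\mathcal F_n)\le\sigma^p,\tag{5}$$
$$P\{Z^i_n\ge0\mid\mathcal F_n\}\ge\zeta,\quad P\{Z^i_n\le0\mid\mathcal F_n\}\ge\zeta\quad\text{for all $i$, whenever }|X_n|\le\xi,\tag{6}$$
$$0<a_{k+1}\le a_k,\qquad \sum a_k^p<\infty,\qquad ka_k\text{ is nondecreasing for large }k.\tag{7}$$
For $d=1$, (3) and (4) together are equivalent to (39)–(41) of [8]. Condition (6) is the conditional form of (44) of [8], imposed also at the point $0$ itself.

**THEOREM 1.** *Let $d\ge2$, $p\ge2$, and let $\{a_k\}$ satisfy* (7).

(a) *If $\sum a_k^{(d+1)/2}=\infty$, then* (3)–(6) *imply that $X_n\to0$ with probability* 1.

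(b) *If $\sum a_k^{(d+1)/2}<\infty$, there are a $C^\infty$ function $M$, errors $Y_n$ and a point $X_1$ such that* (3)–(6) *hold and $|X_n|\to\infty$ with probability* 1.

The exponent can be anticipated as follows. With fixed gains, the quantity which the procedure tends to reduce is $\sum x_i^2/b^i$. Halving $b^i$ doubles this quantity if $x$ lies on the $i$th axis. If $x$ visits the axes in turn, halving all the gains can therefore multiply it by $2^d$, and $|x|^2$ by $2^{d-1}$. Hence $|x|$ may grow like $a_k^{-(d-1)/2}$. A restoring step of order $a_k$ then has relative size $a_k^{(d+1)/2}$.

The extensions of Kesten's theorem by Delyon and Juditsky [5] and Cruz [4] use one counter, driven by inner products of successive increments. Their summability conditions do not depend on $d$. Kushner and Gavin [9] minimize a function by a succession of one-dimensional procedures. Separate gains steered by the signs of the separate coordinates were advocated by Jacobs [7], whose rule also raises the gains. Gains of the form $a_{t_i(n)}$ occur in asynchronous approximation ([3], [13]), where conditions of balance among the counters are assumed. We know of no earlier criterion for (1)–(2) that depends on the dimension.

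PROOF OF CONVERGENCE. Assume the hypotheses of (a), with $\xi\le1$. Write $h_n=\langle M(X_n),X_n\rangle\ge0$. From (3) and (4),
$$|M(x)|\le K^{1/2}+K|x|,\qquad |X_n|\le1+h_n/\rho(1).\tag{8}$$
In particular $E|X_n|^2<\infty$. The assertions of the next four lemmas hold with probability 1.

**LEMMA 1.** $t_i(n)\ge\zeta\,\#\{k<n:|X_k|\le\xi\}-o(n)$.

PROOF. By (6), the indicator in (2) has conditional mean at least $\zeta$ when $|X_n|\le\xi$. Apply the strong law for bounded martingale differences.

**LEMMA 2.** *If $t_i(n)$ is bounded, then $X_n^iM_i(X_n)\le o(1)|X_n|$.*

PROOF. Eventually $Z^i_n$ has a fixed strict sign. By symmetry take it negative, so that $X^i_n$ increases. The conditional Borel-Cantelli lemma gives $P\{Z^i_n\ge0\mid\mathcal F_n\}\to0$. By Cantelli's inequality this probability is at least $m^2/(m^2+\sigma^2)$ when $m=M_i(X_n)>0$. Thus $\limsup M_i(X_n)\le0$, which suffices if $X^i_n$ is eventually nonnegative.

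Otherwise $X^i_n$ converges, and $Z^i_n\to0$ because $b^i_n$ is eventually constant. The same argument for the events $\{Z^i_n\le-\epsilon\}$, with $\epsilon>0$ rational, gives $\liminf M_i(X_n)\ge-\epsilon$. Hence $M_i(X_n)\to0$.

**LEMMA 3.** *For every $\delta>0$, $\ \liminf n^{-1}\#\{k\le n:|X_k|>\delta\}=0$.*

PROOF. Fix $J\subset\{1,\dots,d\}$, and let $E_J$ be the event that $t_i(n)\to\infty$ exactly for $i\in J$. On $E_J$, Lemma 2 and (8) give
$$h^J_n:=\sum_{j\in J}X^j_nM_j(X_n)\ge h_n-o(1)(1+h_n).\tag{9}$$
If $J$ is empty, then $h_n\to0$, and $X_n\to0$ by (3). Otherwise define
$$P_n=\prod_{j\in J}b^j_n,\qquad \beta_n=\min_{j\in J}b^j_n,\qquad G_n=\Big[\frac{P_n}{\beta_n}+\sum_{j\in J}\frac{P_n}{b^j_n}(X^j_n)^2\Big]^{1/2}.$$
Each coefficient $P_n/b^j_n$ is a product of gains and so is nonincreasing in $n$. The same holds for their maximum $P_n/\beta_n$. Consequently
$$G_{n+1}^2\le G_n^2+P_n\sum_{j\in J}\big[-2X^j_nZ^j_n+b^j_n(Z^j_n)^2\big].$$
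By concavity of the square root, $E(G_{n+1}\mid\mathcal F_n)\le G_n-D_n$, where
$$D_n=\frac{P_n}{G_n}\Big[h^J_n-\tfrac12\big(K(1+h_n)+\sigma^2\big)\max_{j\in J}b^j_n\Big].$$

Put $S_n=\sum_{k<n}D_k$. For a positive integer $c$, stop the supermartingale $G_n+S_n$ at the first $n$ with $S_{n+1}<-c$. This is a stopping time, and the stopped process is bounded below, so it has a finite limit. As $c$ is arbitrary,
$$P\{S_n\to+\infty\}=0.\tag{10}$$

Now let $w_n=(\beta_nP_n)^{1/2}$. This sequence is nonincreasing. Since $t_j(n)\le n$, we have $w_n\ge a_n^{(d+1)/2}$ for large $n$, and so $\sum w_n=\infty$. Moreover
$$w_n(1+|X_n|^2)^{-1/2}\le P_n/G_n\le w_n.$$
On $E_J$ the bracket in $D_n$ is eventually at least $h_n/2-o(1)$, by (9). Therefore, for large $n$,
$$D_n\ge w_ny_n,\qquad y_n=c_\delta1\{|X_n|>\delta\}-o(1),$$
with $c_\delta>0$. Suppose the lower limit in the lemma is positive. Then the partial sums of $y_n-c'$ are bounded below for some $c'>0$. By partial summation so are those of $w_n(y_n-c')$, whence $S_n\to+\infty$. By (10) this has probability zero.

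The next lemma is a standard type of truncation estimate.

**LEMMA 4.** *Let $C>0$ and $U_n=-2\langle X_n,Y_n\rangle1\{|X_n|\le1\}+Ca_n|Y_n|^2$. Then $a_nY_n\to0$, and for every $\epsilon>0$*
$$\limsup_{m\to\infty}\ \sup_{n\ge m}\sum_{k=m}^na_k(U_k-\epsilon)\le0.$$

PROOF. Fix $0<\eta<1$. By (5) and (7), $a_k|Y_k|>\eta$ only finitely often. We may thus replace $U_k$ by $U'_k=U_k1\{a_k|Y_k|\le\eta\}$. With $C'=C+2$,
$$a_k|U'_k|\le C'\eta,\qquad E(U'_k\mid\mathcal F_k)\le C'\sigma^2a_k/\eta,\qquad E(U_k'^2\mid\mathcal F_k)\le C'^2\sigma^2.$$
Take $\lambda=\log(1/a_m)/(2C'\eta)$ and use $e^y\le1+y+y^2e^{|y|}$. For large $m$ and all $k\ge m$,
$$E(e^{\lambda a_kU'_k}\mid\mathcal F_k)\le1+\lambda a_k\big(C'\sigma^2a_m/\eta+\lambda C'^2\sigma^2a_m^{1/2}\big)\le e^{\lambda a_k\epsilon}.$$
The maximal inequality for nonnegative supermartingales gives
$$P\Big\{\sup_{n\ge m}\sum_{k=m}^na_k(U'_k-\epsilon)>2pC'\eta\Big\}\le a_m^p.$$
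The right side is summable in $m$, and $\eta$ is arbitrary.

PROOF OF THEOREM 1(a). Since $d\ge2$, the divergence of the series and (7) force $ka_k\to\infty$. Put $\alpha=\zeta/3$ and
$$V_n=a_n\sum_i(X^i_n)^2/b^i_n\le|X_n|^2.$$
Fix a path for which the lemmas hold, with $C=2/\alpha$ in Lemma 4. If $n$ is large and all $t_i(n)\ge\alpha n$, then (7) gives
$$b^i_n\le a_n/\alpha,\qquad b^i_n/b^i_{n+1}\le1+1/(\alpha n),\qquad V_n\ge\alpha|X_n|^2.\tag{11}$$
If also $|X_n|\le\xi$, then $|X_{n+1}-X_n|=o(1)$ and
$$\begin{aligned}V_{n+1}&\le V_n-2a_n\langle X_n,Z_n\rangle+\frac{a_n^2}{\alpha}|Z_n|^2+\frac{|X_{n+1}|^2}{\alpha n}\\&\le V_n+a_n\big(-2h_n+U_n+o(1)\big).\end{aligned}\tag{12}$$

Let $0<3\delta^2\le\alpha\xi^2$. By Lemma 3 there are arbitrarily large $n$ such that $|X_k|\le\delta$ for at least $3n/4$ indices $k\le n$. Taking the last such index, we find arbitrarily large $m$ with
$$|X_m|\le\delta,\qquad\#\{k<m:|X_k|\le\xi\}\ge m/2.$$
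We claim that $|X_n|^2\le3\delta^2/\alpha$ for all $n\ge m$, if $m$ is large enough.

Suppose this holds from $m$ to $n$. Lemma 1 gives $t_i(k)\ge\alpha k$ for $m\le k\le n+1$. Let $l$ be the last index in $[m,n]$ with $|X_l|\le\delta$. Then $V_{l+1}\le|X_{l+1}|^2\le2\delta^2$, and $h_k\ge\delta\rho(\delta)$ for $l<k\le n$. By (12) and Lemma 4,
$$V_{n+1}\le2\delta^2+\sum_{k=l+1}^na_k\big(U_k-\delta\rho(\delta)\big)\le3\delta^2.$$
With (11) this gives the claim for $n+1$. Since $\delta$ can be arbitrarily small, $X_n\to0$.

PROOF OF THEOREM 1(b). We first construct distinct points $x_n$ and vectors $v_n$ which satisfy (1) and (2) in place of $X_n$ and $Z_n$. Below, $x_i$, $v_i$ and $b^i$ denote the coordinates and gains at the current step, and $e_1,\dots,e_d$ is the standard basis. The positive constants $c,C$ depend only on $d$. Put
$$A_m=a_{2^m},\qquad R_m=A_m^{-(d-1)/2},\qquad\eta_m=2^mA_m/R_m,\qquad\epsilon_m^2=B\eta_m+R_m^{-1/2},$$
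where $B=B(d)$ will be chosen. Cauchy's condensation test gives $\sum\eta_m<\infty$. Hence $R_m$ grows at least geometrically, and
$$\sum_m\big(\eta_m+\epsilon_m^2+R_m^{-1/4}+2^{-m}\big)<\infty.\tag{13}$$

Take $m_0$ large and $N=2^{m_0}$. Begin with
$$x_N=R_{m_0}d^{-1/2}(1,\dots,1),\qquad x_n=(-2)^{N-n}x_N\quad(n<N).$$
Then $t_i(n)=n$ for $n\le N$, and $\langle v_n,x_n\rangle>0$ for $n<N$. The quantity
$$W=\sum_ix_i^2\prod_{l\ne i}b^l$$
equals 1 at time $N$.

We continue in stages $m=m_0+1,m_0+2,\dots$. In stage $m$ let $j\equiv m\pmod d$ and $\hat x=x-x_je_j$. Until $|\hat x|\le\epsilon_m|x|$, make *turning steps*
$$v=c_n\Big[\frac{x}{|x|}+|x|^{-1/2}\Big(x_j\frac{\hat x}{|\hat x|}-|\hat x|e_j\Big)\Big].$$
After that, until $t_j=2^m$, make *waiting steps*
$$v=c_n|x|\,\hat x/|\hat x|^2.$$
Each time, $c_n\in[1,2]$ is chosen so that the new point differs from all earlier ones. We show by induction on the steps that throughout stage $m$
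$$x_i>0\ \text{ and }\ 2^{m-d}\le t_i\le2^m\ \text{ for all }i,\qquad|\hat x|^2>|x|,\qquad\tfrac12\le W\le1.\tag{14}$$
We omit the index $m$ from $A,R,\eta,\epsilon$. At any step starting from a state satisfying (14),
$$A\le b^i\le2^dA,\qquad cR\le|x|\le R,\qquad|x|\le\langle v,x\rangle\le2|x|,\qquad|v|^2\le8|x|.\tag{15}$$

*Signs and counters.* Such a step multiplies each $x_i$, $i\ne j$, by a factor in $[1-CA,1)$. Also $v_j<0$ in a turning step and $v_j=0$ in a waiting step. Thus the coordinates remain positive. Any counter may advance at the first step of the stage. Afterwards only $t_j$ advances, once for each waiting step. All counters are at most $2^{m-1}$ at the start of the stage, so they stay at most $2^m$, and there are at most $2^m$ waiting steps. The lower bound on the counters holds because $j$ runs cyclically through the coordinates.

*The size of $W$.* With the gains held fixed, a step changes $W$ by
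$$\Big(\prod_ib^i\Big)\Big(-2\langle v,x\rangle+\sum_ib^iv_i^2\Big)\in[-CA/R,\,0].$$
Lowering a gain also lowers $W$. Hence $W\le1$, and $|x|\le R$ persists. There are four sources of loss in a stage.

1. A turning step raises $x_j$ by at least $A(\epsilon|x|^{1/2}-1)\ge cAR^{1/4}$. So there are at most $CR^{3/4}/A$ turning steps, and they cost at most $CR^{-1/4}$.
2. The moves in the waiting steps cost at most $C2^mA/R=C\eta$.
3. The changes of gain at the first step cost at most $C2^{-m}$, by (7).
4. During the waiting steps $x_j$ is fixed and $|\hat x|$ decreases, so $|\hat x|\le\epsilon|x|$. The coefficient of $b^j$ in $W$ is then at most $CA^{d-2}\epsilon^2R^2$. Since $b^j$ falls by at most $2^dA$ in all, this costs at most $C\epsilon^2$.

By (13) the total loss over all stages is less than $\frac12$ if $m_0$ is large.

*The size of $\hat x$.* Every stage starts with $|\hat x|\ge|x|/2$. For the first stage this is clear, and each later one starts close to the preceding axis. Up to the end of the turning steps we have $|\hat x|^2\ge c\epsilon^2R^2$. A waiting step lowers $|\hat x|^2$ by at most $2\sum b^iv_ix_i\le CAR$, so all of them lower it by at most $C\eta R^2$. These constants do not depend on $B$. For large $B$, and then large $m_0$,
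$$|\hat x|^2\ge\tfrac c2\epsilon^2R^2\ge\tfrac c2R^{3/2}>R\ge|x|.$$

This proves (14). Each stage is finite, and $|x_n|\to\infty$ by (15). There are also constants $\rho,K>0$ such that
$$\langle v_n,x\rangle>\rho|x|,\qquad|v_n|^2<K\langle v_n,x\rangle$$
at $x=x_n$, for every $n$. These inequalities persist on small disjoint balls about the $x_n$ which stay away from 0. Let $\varphi_n$ be a smooth function supported in the $n$th ball, with $0\le\varphi_n\le1=\varphi_n(x_n)$. Put
$$M(x)=x+\sum_n\varphi_n(x)(v_n-x).$$
By convexity $M$ satisfies (3) and (4). Choose $\xi<\min|x_n|$, and let $Y_n$ be conditionally standard normal when $|X_n|\le\xi$ and zero otherwise. Then (5) and (6) hold. If $X_1=x_1$, then $X_n=x_n$ for all $n$, and the proof is complete.

**3. Applications.** The last construction uses errors which vanish along the path, a special starting point, and the convention in (2) that a zero increment advances the counter. For power gains we now obtain failure without any of these. In this section the $Y_n$ are independent standard normal vectors and $a_k=ak^{-\gamma}$, with $a>0$ and $0<\gamma\le1$. Then (5) holds for all $p$, and (6) follows from (4).

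Write $t(n)=(t_1(n),\dots,t_d(n))$ and $q(v)=2\Phi(v)\Phi(-v)$, where $\Phi$ is the normal distribution function. We compare the process with solutions of
$$\frac{dx_i}{ds}=-a\tau_i^{-\gamma}F_i(x),\qquad\frac{d\tau_i}{ds}=q(F_i(x)).\tag{16}$$
Trapping a process near an attractor of its differential equation is a familiar device (see [2]). It is applied to rescaled iterates, in another problem, in [10].

**LEMMA 5.** *Let $F$ be smooth on an open set $\Omega$. Let $\Xi\subset\Omega\times(0,\infty)^d$ be compact, and suppose the solutions of* (16) *starting in $\Xi$ exist, with $x\in\Omega$, for $0\le s\le s_0$. For every $\epsilon>0$ there is a $C$ with the following property. Suppose $T\ge1$, $M(T^{1-\gamma}x)=F(x)$ on $\Omega$, and $n\ge2$ is a stopping time. Put*
$$(x^{(k)},\tau^{(k)})=\big(X_{n+k}/T^{1-\gamma},\ t(n+k)/T\big).$$
*If $(x^{(0)},\tau^{(0)})\in\Xi$, then with conditional probability at least $1-C/T$, for all $k\le s_0T$ the point $(x^{(k)},\tau^{(k)})$ is within $\epsilon$ of the value at $s=k/T$ of the solution with the same initial point.*

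PROOF. Stop the process when it leaves a fixed compact neighborhood of these solutions. The recursion for $x^{(k)}$ is Euler's scheme for (16) with step $1/T$, plus martingale differences of variance $O(T^{-2})$.

Fix $i$, let $s_k=\operatorname{sgn}Z^i_{n+k}$, and let $m_k=2\Phi(F_i(x^{(k)}))-1$ be its conditional mean. The counter advances by $(1-s_ks_{k-1})/2$, while $q(F_i(x^{(k)}))=(1-m_k^2)/2$. For $k\ge1$,
$$s_ks_{k-1}-m_k^2=s_{k-1}(s_k-m_k)+m_{k-1}(s_{k-1}-m_{k-1})+(m_k-m_{k-1})(s_{k-1}-m_k-m_{k-1}).$$
Each of the first two terms forms a bounded sequence of martingale differences. The third is $O((1+|Y_{n+k-1}|)/T)$. The step $k=0$ contributes $O(1/T)$ to $\tau$.

By Doob's inequality, the largest accumulated error in Euler's scheme has second moment $O(1/T)$. The inequalities of Chebyshev and Gronwall complete the proof.

**LEMMA 6.** *If $3\le k_i\le n$ are integers and $O$ is open and nonempty, then $P\{X_n\in O,\ t(n)=(k_1,\dots,k_d)\}>0$ for every $X_1$.*

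PROOF. The first $n-1$ increments have an everywhere positive joint density. In coordinate $i$ prescribe signs with $k_i-2$ changes. Both signs occur, so the sum of these increments can be any real number. The event therefore contains a nonempty open set of increments.

*Bounded regression functions.*

**THEOREM 2.** *Let $d\ge2$, let the errors be independent and standard normal, and let $a_k=ak^{-\gamma}$.*

(a) *If $0<\gamma\le2/(d+1)$, then $X_n\to0$ with probability* 1 *whenever $M$ satisfies* (3) *and* (4).

(b) *If $2/(d+1)<\gamma<1$ and $\vartheta>1$, there is a bounded, Lipschitz, $C^\infty$ function $M$ satisfying* (3) *and* (4) *such that, for every $X_1$,*
$$P\Big\{\liminf n^{\gamma-1}|X_n|>0\ \text{ and }\ \limsup\max_{i,j}b^i_n/b^j_n\le\vartheta\Big\}>0.$$

PROOF. Part (a) is Theorem 1(a) with $p$ large. In (b) one value of $a$ suffices, because a change of scale in $x$ gives all others.

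Choose $\kappa>1$ with $\kappa^{d+1}\le\vartheta$. Let $\Pi$ be the cyclic shift $e_i\mapsto e_{i+1}$, $e_d\mapsto e_1$. Let $S$ be the same map except that $Se_d=-e_1$. Put
$$\lambda=\kappa^{1-\gamma},\qquad L=\lambda S,\qquad\tau^*=(1,\kappa,\dots,\kappa^{d-1}),\qquad\tau^{**}=\kappa\Pi\tau^*=(\kappa^d,\kappa,\dots,\kappa^{d-1}).$$
We shall make the solutions of (16) wait near $e_1$ while $\tau$ passes from $\tau^*$ to $\tau^{**}$, and then move quickly to $Le_1$. Let $D=\operatorname{diag}((\tau_i^{**})^\gamma)$ and $H(x)=\langle Dx,x\rangle$. The condition $\gamma>2/(d+1)$ says exactly that
$$H(e_1)=\kappa^{d\gamma}>\kappa^{2-\gamma}=H(Le_1).\tag{17}$$

*Step 1: a curve.* Put $z=e_1-\delta e_d$, so that $Lz=\lambda(e_2+\delta e_1)$. By (17), $H(z)>H(Lz)$ for small $\delta>0$. Let
$$\psi(x)=\arg\sum_jx_j\exp\big(\pi\sqrt{-1}\,(j-1)/d\big),$$
so that $\psi(Lx)=\psi(x)+\pi/d$. At $z$ in the direction $e_d$, and at $Lz$ in the direction $-e_1$, the derivative of $\psi$ is positive and that of $H$ is negative.

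Join $z$ to $Lz$ by a polygon with three sides, the first and last being very short and having these directions. Round its corners. Along the resulting arc $\psi$ has positive derivative and increases by $\pi/d$. Next choose a smooth positive function on the arc which has negative derivative and agrees with $H$ near both ends. Move each point radially until $H$ equals this function. This leaves $\psi$ unchanged, and gives an arc $\Gamma_0$ with straight ends along which $H$ has negative derivative.

The curve $\Gamma=\bigcup_{m\in\mathbb Z}L^m\Gamma_0$ is smooth, and $\psi$ increases strictly along it. An increase of $2\pi$ corresponds to multiplication by $L^{2d}=\lambda^{2d}I\ne I$. Hence $\Gamma$ does not intersect itself.

*Step 2: a field.* Near $\Gamma_0$ use tubular coordinates $(u,y)$. Here $u$ is arc length from $z$, and $y$ is taken in an orthonormal normal frame which is constant near the ends. Let $G$ be the field $u'=1$, $y'=-k(u)y$, where $k\ge0$ is smooth, vanishes near the ends, and has integral $\log4$. Put
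$$F_0=-DG/|DG|.$$
Since $H$ decreases along $\Gamma_0$, we have $\langle F_0(x),x\rangle>0$ near $\Gamma_0$. Also $F_0=-e_d$ near $z$ and $F_0=e_1=S(-e_d)$ near $Lz$.

The quotient of $\mathbb R^d\setminus\{0\}$ by $L$ is a compact manifold in which $\Gamma$ becomes a simple closed curve. We can therefore extend $F_0$ along $\Gamma$, and join it to $x/|x|$ by an $L$-invariant partition of unity. This gives a smooth field on $\mathbb R^d\setminus\{0\}$, unchanged near $\Gamma_0$, with
$$F_0(Lx)=SF_0(x),\qquad\langle F_0(x),x\rangle>0.\tag{18}$$

Let $w=-(0,1,\dots,1)$, so that $\langle w,z\rangle=\delta$. Let $\mathcal B$ be the ball of radius $4r$ about $z$. Take $r$ so small that:

- $F_0=-e_d$ and $\langle w,x\rangle>0$ on $\mathcal B$;
- $F_0=-DG/|DG|$ on the tube $|y|\le3r$ about $\Gamma_0$;
- the balls $L^m\mathcal B$ are disjoint, and the tube meets only $\mathcal B$ and $L\mathcal B$, in its straight ends where $k=0$.

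In $\mathcal B$ we have $x=z+ue_d+y$. Put $Q=\{-r\le u\le0,\ |y|\le r\}$.

*Step 3: the counters.* Define
$$f(\tau)=\tau+(\kappa^d-1)(\tau_d/\kappa^{d-1})^\gamma e_1.$$
In the coordinates $\nu_i=\tau_i/\kappa^{i-1}$, the map $(\kappa\Pi)^{-1}f$ is
$$\nu\mapsto\big(\nu_2,\dots,\nu_d,\ \kappa^{-d}\nu_1+(1-\kappa^{-d})\nu_d^\gamma\big).$$
The eigenvalues $\beta$ of its derivative at the fixed point $(1,\dots,1)$ satisfy
$$\beta^d=\kappa^{-d}+\gamma(1-\kappa^{-d})\beta^{d-1}.$$
The coefficients on the right are positive with sum less than 1, so $|\beta|<1$. Thus $\tau^*$ has arbitrarily small compact neighborhoods $U$ such that
$$f(U)\subset\operatorname{int}U',\qquad U'=\kappa\Pi U.\tag{19}$$

Consider $x'=-\operatorname{diag}(\tau_i^{-\gamma})F_0(x)$, started in $\{0\le u\le r,\ |y|\le2r\}$. For $\tau\equiv\tau^{**}$ its orbits are those of $G$, along which $|y|$ is divided by 4. Hence the solution enters $\operatorname{int}LQ$ in bounded time, with $u$ increasing and $|y|<3r$ on the way. By Gronwall's inequality this remains true for every continuous function $\tau(s)$ with values in $U'$, if $U$ is small. Fix such a $U$, so small also that the ratio of any two coordinates of any points of $U\cup U'$ is at most $\kappa^{d+1}$.

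*Step 4: the waiting zone.* We choose parameters $\Lambda,\epsilon,\epsilon',V$ in this order, with $\epsilon'\le\epsilon\le r/3$ and $V\ge\Lambda$. Let $\chi$ be smooth, with values in $[0,1]$, such that
$$\chi=1\ \text{ on }\{\epsilon'\le u\le\epsilon'+\epsilon,\ |y|\le2r\},\qquad\operatorname{supp}\chi\subset\{0<u<\epsilon+2\epsilon',\ |y|<3r\}.$$
Put $F=(1-\chi)VF_0+\chi\Lambda w$ on $\mathcal B$. Define $F$ on the balls $L^m\mathcal B$ by $F(Lx)=SF(x)$, and put $F=VF_0$ elsewhere. Then $F$ satisfies (18). Set
$$a=\frac{\epsilon\,\kappa^{(d-1)\gamma}}{2\Lambda(\kappa^d-1)}.$$

Follow a solution of (16) from $\Xi=Q\times U$. It crosses $Q$ in time $O(1/(aV))$, and the two layers of width $\epsilon'$ in time $O(\epsilon'/\epsilon)$. Between these layers, as long as $|y|\le2r$,
$$u'=a\Lambda\tau_d^{-\gamma},\qquad\tau_1'=\tfrac12,\qquad\tau_i'=q(\Lambda)\quad(i\ge2).$$
By the choice of $a$, this crossing takes a time bounded independently of the parameters, and it changes $\tau$ into $f(\tau)+O(q(\Lambda))$. In all three layers $|F_i|\le|F_d|$, so $y$ changes by $O(\epsilon)$. For small $\epsilon$ we therefore do have $|y|\le2r$.

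By Step 3 the solution then enters $\operatorname{int}LQ$ in a further time $O(1/(aV))$, provided $\tau$ stays in $U'$. Since $0\le\tau_i'\le\frac12$, (19) ensures that $\tau$ stays in $\operatorname{int}U'$ when $q(\Lambda)$, $\epsilon'/\epsilon$ and $1/(aV)$ are small. We have proved:
$$\text{every solution starting in }\Xi\text{ enters the interior of }LQ\times\kappa\Pi U.\tag{20}$$
On the way $|x|\ge2r_0$, for some $r_0>0$.

*Step 5: the process.* Let $M=F$ for $|x|\ge r_0$ and $M(x)=x$ near 0, with a smooth convex combination in between. By (18) and compactness, $M$ is bounded and Lipschitz and satisfies (3). It then satisfies (4) as well.

Say that the process is at level $m$ when $(X_n,t(n))\in L^mQ\times\kappa^m\Pi^mU$. Signed permutations of the coordinates preserve the law of the errors. Lemma 5 therefore applies to $S^{-m}X_n$, with $T=\kappa^m$ and $\Omega=\{|x|>r_0\}$. Cover $\Xi$ by finitely many compact sets, for each of which the solutions lie in the open set in (20) at a common time.

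It follows that for large $m$, with conditional probability at least $1-C\kappa^{-m}$, the process goes from level $m$ to level $m+1$ in at most $C\kappa^m$ steps, with $|X_n|\ge r_0\lambda^m$ throughout. By Lemma 6 each sufficiently high level is reached with positive probability. Since $\sum\kappa^{-m}<\infty$, there is positive probability that all subsequent passages succeed.

On this event $n=O(\kappa^m)$ during passage $m$, while $|X_n|\ge r_0\kappa^{m(1-\gamma)}$. The counters are monotone, so by the choice of $U$ their ratios are at most $\kappa^{d+1}\le\vartheta$. The same bound holds for the gains, and (b) follows.

*Linear regression functions.*

**THEOREM 3.** *Let $d\ge2$, let the errors be independent and standard normal, and let $a_k=a/k$. There is a $\mu>0$ such that, for all sufficiently large $\omega$, the process with*
$$M(x)=\mu x+\omega\,(x_2,-x_1,0,\dots,0)$$
*satisfies $P\{\liminf|X_n|>0\}>0$ for every $X_1$.*

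Here $\langle M(x),x\rangle=\mu|x|^2$, so (3)–(6) hold.

PROOF. The first two coordinates evolve on their own, so we take $d=2$. By a change of scale we take $a=1$. In (16), with $F=M$, put $\nu=\tau/(1+s)$ and use $\log(1+s)$ as time. Then
$$x_i'=-M_i(x)/\nu_i,\qquad\nu_i'=q_i-\nu_i,\qquad q_i=q(M_i(x)).\tag{21}$$
Let $h=(\nu_1/\nu_2)^{1/4}$, and define $R,\phi$ by $\omega hx_1=R\cos\phi$ and $\omega x_2/h=R\sin\phi$. Differentiation gives
$$\frac{R'}R=\frac14\Big(\frac{q_1}{\nu_1}-\frac{q_2}{\nu_2}\Big)\cos2\phi-\mu\Big(\frac{\cos^2\phi}{\nu_1}+\frac{\sin^2\phi}{\nu_2}\Big),\qquad\phi'=\frac{\omega}{(\nu_1\nu_2)^{1/2}}+O(1),$$
where
$$q_1=q(Rh\sin\phi)+O(1/\omega),\qquad q_2=q(Rh^{-1}\cos\phi)+O(1/\omega).$$
The remainders are smooth in $R,\nu,\phi$ and $1/\omega$.

Let $\bar q(R)$ and $g(R)$ be the means over $\phi$ of $q(R\sin\phi)$ and $q(R\sin\phi)\cos2\phi$. The system averaged over $\phi$ is
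$$\frac{R'}R=\frac{g(Rh)-2\mu}{4\nu_1}+\frac{g(R/h)-2\mu}{4\nu_2},\qquad\nu_1'=\bar q(Rh)-\nu_1,\qquad\nu_2'=\bar q(R/h)-\nu_2.\tag{22}$$
For $R>0$, both $q(R\sin\phi)$ and $\cos2\phi$ are strictly decreasing functions of $|\sin\phi|$, and the second has mean zero. Hence $g(R)>0$. Since $g(R)\to0$ as $R\to\infty$, there is an $R_0>0$ with $g'(R_0)<0$.

Take $\mu=g(R_0)/2$ and $\nu_0=\bar q(R_0)\in(0,\frac12)$. Then $(R_0,\nu_0,\nu_0)$ is a rest point of (22). In the variables $\log R$, $\log h$, $\nu_1+\nu_2$, the linearization there is triangular, with diagonal entries
$$\frac{R_0g'(R_0)}{2\nu_0},\qquad\frac{R_0\bar q'(R_0)}{2\nu_0}-1,\qquad-1.$$
These are negative, because $\bar q'\le0$.

We use the averaging theorem ([6], Theorem 4.1.1) in the following form. Let $f(z,\phi,\epsilon)$ be smooth and $2\pi$-periodic in $\phi$. Suppose the mean of $f(z,\cdot,0)$ has a zero at which all eigenvalues of its derivative have negative real part. Then, for small $\epsilon>0$, the equation $dz/d\phi=\epsilon f$ has an asymptotically stable periodic solution within $O(\epsilon)$ of that zero.

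Apply this with $z=(R,\nu_1,\nu_2)$ and $\epsilon=1/\omega$. Taking $\phi$ as the independent variable multiplies (22) by $(\nu_1\nu_2)^{1/2}$, which does not change the signs of the eigenvalues. So for large $\omega$, (21) has an asymptotically stable closed orbit in $\{x\ne0,\ 0<\nu_i<1\}$.

Choose a small compact neighborhood $\Xi$ of this orbit, and an integer $k\ge2$ such that the flow at time $\log k$ maps $\Xi$ into its interior. The solutions from $\Xi$ satisfy $|x|\ge2r_0$ for some $r_0>0$. Apply Lemma 5 with $T=n$ and $s_0=k-1$. If $(X_n,t(n)/n)\in\Xi$, then with conditional probability at least $1-C/n$ the same holds at time $kn$, and $|X_l|\ge r_0$ for $n\le l\le kn$. By Lemma 6, $P\{(X_n,t(n)/n)\in\Xi\}>0$ for all large $n$. As $\sum_{m\ge0}C/(k^mn)<1$ for large $n$, the theorem follows.

REMARK. With the deterministic gains $b^i_n=a_n$, conditions (3)–(5) and the two classical conditions give convergence in every dimension, by the theorem of Robbins and Siegmund [12]. For such gains the failures above are thus caused by the counters. The gains in (1) never increase and are fixed before the current observation is made, so the mechanism differs from that of the counterexamples to the Adam algorithm in [11]. Theorem 3 is a case of parametric resonance. Banman et al. [1] found such resonance in momentum methods whose data vary periodically. Here the errors are identically distributed, and the rule produces the oscillation itself. All our examples rely on the rotational part of $M$, and we do not claim that the condition of Theorem 1 is necessary when $M$ is a gradient.
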